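# Universal Adaptive Control: A Short Proof for Forward-Complete Solutions, and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the theorem of Lopez and Slotine on adaptive control with an unmatched control Lyapunov function. Under uniformity conditions that are automatic for time-invariant data, a single inequality shows that the tracking error, parameter estimate, and adaptation gain are bounded, and that the tracking error tends to zero along every solution defined for all time. Scalar examples show that this proviso cannot be dropped: the gain variable can escape in finite time, so the theorem is false if read literally. For a continuous feedback and exact measurements, a regularized least-squares estimator restores global existence and convergence.

## I. Introduction

Certainty equivalence is the simplest way to control a system with unknown parameters: design a feedback for each parameter value, then apply the one that corresponds to the current estimate. When the uncertainty is unmatched, the Lyapunov function generally depends on the estimate as well, and adaptation itself can increase it. Lopez and Slotine [1] cancel this effect by varying the adaptation gain. Their main theorem [1, Thm. 1] asserts global asymptotic stability whenever a parameterized family of control Lyapunov functions (clf's) exists.

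Earlier designs obtained global results from additional conditions on the system or its clf [2], or from a clf for a modified system [3]. An event-triggered least-squares identifier later gave global regulation without matching, growth, or excitation conditions [4]. The method of [1] was extended to one gain per parameter in [5]. The proofs in [1] and [5] share a plan. They show that a composite function decreases, differentiate its dissipation term to establish uniform continuity, and invoke Barbalat's lemma. The proof in [1] takes for granted that solutions exist for all time.

The main contribution of this note is a shorter proof of everything that argument establishes (Theorem 1). It keeps the composite function of [1] and removes the uniform continuity stage, because the inequality that makes this function decrease already limits how fast the clf can rise. That a one-sided rate bound can replace uniform continuity is known from Karafyllis and Chaillet [6]; the instance needed here is proved directly.

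The literal statement of [1, Thm. 1] is not proved, because it is false. Section IV gives a smooth example in which every solution other than an equilibrium escapes in finite time. Theorem 1 therefore keeps the adaptation law and asserts convergence for forward-complete solutions. Theorem 2, which is independent of it, changes the estimator and obtains convergence from every initial state when the feedback is continuous.

*Notation:* The Euclidean norm is $|\cdot|$. The gradients $\partial_xV$ and $\partial_\theta V$ are row vectors. The tracking and estimation errors are $\tilde x=x-x_d$ and $\tilde\theta=\hat\theta-\theta$.

## II. Problem Formulation

The plant is

$$\dot x=f(x,t)-\Delta(x,t)^\top\theta+B(x,t)u,\qquad t\ge0,\tag{1}$$

where $x\in\mathbb R^n$ is measured exactly, $u\in\mathbb R^m$ is the input, and $\theta\in\mathbb R^p$ is constant and unknown. The maps $f,\Delta,B$ and the desired trajectory $x_d(t)$ are known and continuous. The goal is to achieve $\tilde x\to0$ with a bounded estimate $\hat\theta$.

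A solution is a locally absolutely continuous function on an interval $[0,T)$ that satisfies the closed-loop equations almost everywhere. It is *maximal* if it cannot be extended and *forward complete* if $T=\infty$.

## III. Universal Adaptive Control

### A. Overview

Section III-B states the hypotheses and proves the main result. Section III-C gives an estimator for which forward completeness is guaranteed. Neither relies on a result of [1].

### B. Unmatched Control Lyapunov Functions

**Definition 1** (cf. [1]). Let $V_\theta(x,t)\ge0$ be smooth and $Q_\theta(x,t)\ge0$ be continuous in $(x,\theta,t)$. Suppose both vanish exactly at $x=x_d$ and are radially unbounded in $x$. Then $V_\theta$ is an *unmatched control Lyapunov function* (uclf) if for every $(x,\theta,t)$ some input $u_\theta(x,t)$ satisfies

$$\partial_tV_\theta+\partial_xV_\theta\,\big[f-\Delta^\top\theta+Bu_\theta\big]\le-Q_\theta.\tag{2}$$

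The left side is affine in the input, so this is equivalent to the infimum condition in [1]. The certainty equivalence controller is $u=u_{\hat\theta}(x,t)$.

The following conditions, used implicitly in [1], are assumed throughout. For all $0<r<R$, uniformly over $t\ge0$ and over $\theta$ in compact sets:

- **(U1)** $V_\theta\to\infty$ as $|\tilde x|\to\infty$.
- **(U2)** $V_\theta$ and $Q_\theta$ are bounded away from zero on $r\le|\tilde x|\le R$.
- **(U3)** $\Delta$, $\partial_xV_\theta$, and $\partial_\theta V_\theta$ are bounded on $|\tilde x|\le R$.

For time-invariant data they follow from Definition 1 (see Appendix). On a bounded set of $(\tilde x,\theta)$, (U3) gives $V_\theta\le L|\tilde x|$ for some $L$. On such a set, (U2) then shows that $V_\theta\to0$ implies $\tilde x\to0$, and that for each $\varepsilon>0$ there is a $q>0$ with

$$V_\theta\ge\varepsilon\ \Longrightarrow\ Q_\theta\ge q.\tag{3}$$

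**Theorem 1.** *Let $V_\theta$ be a uclf satisfying (U1)–(U3), and let $u_\theta$ be any feedback satisfying (2). Let $\Gamma=\Gamma^\top\succ0$ and $\eta>0$, and let $\upsilon\in C^1(\mathbb R)$ have $\upsilon'>0$ and $c:=\inf\upsilon>0$. Apply $u=u_{\hat\theta}$ to (1) with the adaptation law of [1],*

$$\dot{\hat\theta}=-\upsilon(\rho)\,\Gamma\Delta\,(\partial_xV_{\hat\theta})^\top,\qquad
\dot\rho=-\frac{\upsilon(\rho)}{\upsilon'(\rho)}\,\frac{\partial_\theta V_{\hat\theta}\,\dot{\hat\theta}}{V_{\hat\theta}+\eta}.\tag{4}$$

*Then $\tilde x$, $\hat\theta$, and $\upsilon(\rho)$ are bounded along every solution, and $\tilde x\to0$ along every forward-complete solution.*

*Proof.* Write $w=\upsilon(\rho)$ and evaluate $V$ and $Q$ at $(x,\hat\theta,t)$. The chain rule and (2) give

$$\dot V\le-Q+\partial_xV\,\Delta^\top\tilde\theta+\partial_\theta V\,\dot{\hat\theta}.\tag{5}$$

By (4) and (5), the function $V_c=w(V+\eta)+\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$ satisfies

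$$\dot V_c=w\big(\dot V-\partial_\theta V\,\dot{\hat\theta}-\partial_xV\,\Delta^\top\tilde\theta\big)\le-cQ.\tag{6}$$

Hence $cV+\eta w+\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta\le V_c(0)$, which with (U1) bounds $\hat\theta$, $w$, and $\tilde x$.

By (U3) and (4), inequality (5) now gives $\dot V\le K$ for a constant $K>0$. Fix $\varepsilon>0$ and take $q$ from (3). If $V(t)\ge2\varepsilon$ at a time $t\ge\varepsilon/K$, then $V\ge\varepsilon$ on $[t-\varepsilon/K,\,t]$, so $V_c$ falls by at least $cq\varepsilon/K$ over that interval. On a forward-complete solution this is impossible for large $t$, because $V_c\ge0$ is nonincreasing and so converges. Thus $V\to0$ and $\tilde x\to0$. ∎

*Remark 1.* The proof in [1] separates the cases $x=x_d$ and $x\ne x_d$, computes $\frac{d}{dt}(\upsilon Q)$, bounds it, and applies Barbalat's lemma. This requires bounds on $\dot x$ and on all first derivatives of $Q$. The proof above needs none of these bounds. In particular, it covers feedbacks that are discontinuous or unbounded near $x_d$, as Definition 1 permits. Since $x_d$ is never differentiated, it also covers the adaptive reference models of [1], with (U1)–(U3) read for $\tilde x=x-x_d(t,\theta)$.

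*Remark 2.* If $u_\theta(x,t)$ is jointly continuous, only an escape of $\rho$ can prevent forward completeness. Indeed, suppose a maximal solution has $T<\infty$. By the bounds of Theorem 1, $x$, $\hat\theta$, and $w$ have bounded derivatives and so converge as $t\to T$. Then $\rho=\upsilon^{-1}(w)$ has a limit in $[-\infty,\infty]$. A finite limit would allow continuation by Peano's existence theorem, so $|\rho|\to\infty$.

### C. Global Convergence by Regularized Least Squares

Section IV shows that $\rho$ can escape. A uclf is nevertheless sufficient for global regulation by certainty equivalence, once the estimator is changed.

The estimator below uses filters of Kreisselmeier type [7]. Its analysis borrows from [4] the idea of replacing $\theta$ by a parameter that the trajectory cannot distinguish from it; see also the excited-subspace analysis in [8]. A constant regularization is suggested in [4] as a practical approximation. Here the regularization depends on state and time, and it takes the place of the event trigger.

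Suppose $u_\theta(x,t)$ is jointly continuous, and define

$$D(x,t,a,b)=\partial_xV_a\,B\,(u_b-u_a).$$

Choose a continuous function $\sigma:[0,\infty)\to(0,\infty)$ such that, for all $r\ge0$,

$$|x|,\,t,\,|a|,\,|b|\le r\ \text{ and }\ |a-b|\le r\sigma(r)\quad\Longrightarrow\quad|D|\le e^{-r}.\tag{7}$$

Such a function exists and does not depend on the true parameter. For each integer $j\ge1$, $D$ is uniformly continuous on the set $|x|,t,|a|,|b|\le j$ and vanishes when $a=b$. So there is a $\delta_j>0$ with $|D|\le e^{-j}$ on that set whenever $|a-b|\le\delta_j$. It suffices to take $\sigma\le\delta_j/j$ on $[j-1,j]$.

Given an initial guess $\theta_0$, the estimator is

$$\begin{aligned}
\dot\Phi&=-\Phi+\Delta^\top,&\dot\xi&=f+Bu+x-\xi,\\
\dot P&=e^{-t}\Phi^\top\Phi,&\dot h&=e^{-t}\Phi^\top(\xi-x),\\
\hat\theta&=(P+\sigma I)^{-1}(h+\sigma\theta_0),\qquad&\sigma&=\sigma(t+|x|),
\end{aligned}\tag{8}$$

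where $\xi(0)=x(0)$ and $\Phi,P,h$ start at zero.

**Theorem 2.** *Let $V_\theta$ be a uclf satisfying (U1)–(U3), with a jointly continuous feedback satisfying (2). Apply $u=u_{\hat\theta}$ to (1) with the estimator (8).*

*(i) For all $\theta$, $\theta_0$, and $x(0)$, every maximal solution is forward complete, the signals $\tilde x,\hat\theta,\Phi,\xi-x,P,h$ are bounded, and $\tilde x\to0$.*

*(ii) Suppose also that $Bu_b\to Bu_\theta$ as $b\to\theta$, uniformly over $t\ge0$ and bounded $\tilde x$, as holds for time-invariant data and feedback. Then $\sup_t|(\tilde x,\tilde\theta)|\to0$ as $(\tilde x(0),\tilde\theta(0))\to0$.*

*Proof.* (i) Solutions exist locally by Peano's theorem. Take a maximal one on $[0,T)$. From (1) and (8), $\xi-x=\Phi\theta$ and $h=P\theta$. Since $P\succeq0$,

$$\tilde\theta=\sigma(P+\sigma I)^{-1}(\theta_0-\theta),\qquad|\tilde\theta|\le|\theta_0-\theta|.\tag{9}$$

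The matrix $P(t)$ is nondecreasing, so its kernels are nested and equal a fixed subspace $N$ on some interval $[t_0,T)$. Write $\theta_0-\theta=v+v'$ with $v\in N$ and $v'\perp N$, and set $a=\theta+v$. Then $\Phi v\equiv0$, so $\Delta^\top v=\dot\Phi v+\Phi v=0$. Thus $x$ also solves (1) with $a$ in place of $\theta$.

For $t\ge t_0$, the subspace $N^\perp$ is invariant under $P(t)$, and $P(t)\succeq P(t_0)\succeq\lambda I$ on it for some $\lambda>0$. Hence (9) and (2) give

$$|\hat\theta-a|\le\sigma|v'|/\lambda,\qquad\dot V_a\le-Q_a+D(x,t,a,\hat\theta).$$

Put $r=t+|x|$ and $r_0=\max\{|v'|/\lambda,\ |\theta|+|\theta_0-\theta|\}$. When $r\ge r_0$, (7) gives $|D|\le e^{-t}$. When $r\le r_0$, all arguments of $D$, including $t$, lie in a fixed compact set. Therefore $|D|\le Ce^{-t}$ on $[t_0,T)$ for some $C$, and

$$\frac{d}{dt}\big(V_a+Ce^{-t}\big)\le-Q_a.\tag{10}$$

By (U1), $\tilde x$ is bounded. By (U3) and (8), so are $\Phi$, $\xi-x$, $P$, and $h$. If $T$ were finite, the solution would stay in a compact set on which $P+\sigma I$ is invertible, and it could be continued. So $T=\infty$. By (10), $V_a$ converges, and a positive limit would contradict (3) and (10). Hence $\tilde x\to0$.

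(ii) Fix $R>0$. By (U2), choose $\varepsilon>0$ with $V_\theta\ge2\varepsilon$ on $|\tilde x|=R$, and take $q$ from (3) for the ball $|\tilde x|\le R$. For small initial errors, $|\tilde x|<R$ and $V_\theta<\varepsilon$ at $t=0$. By (9), (U3), and the added hypothesis, they also give $|D(x,t,\theta,\hat\theta)|\le q$ in the ball. There $\dot V_\theta\le-Q_\theta+q\le0$ whenever $V_\theta\ge\varepsilon$. So $V_\theta$ never exceeds $\varepsilon$, and $|\tilde x|$ never reaches $R$. The bound on $\tilde\theta$ is (9). ∎

*Remark 3.* A feedback suitable for part (i) can be built from any uclf by the partition of unity argument of Artstein [9]. At each $(x,\theta,t)$, some constant input makes the left side of (2) strictly less than $-Q_\theta+e^{-t}$, and this persists nearby. The inequality is affine in the input, so a partition of unity gives a continuous feedback satisfying it everywhere. The extra $e^{-t}$ only changes $C$ in (10). No bound on this input as $t\to\infty$ is claimed.

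## IV. Counterexamples

Both examples are scalar, smooth, and time-invariant, with $x_d=0$. The design quantities $\upsilon,\Gamma,\eta$ of Theorem 1 and the value $\rho(0)$ are arbitrary. As before, $w=\upsilon(\rho)>c$.

### A. Example 1: Escape from Every Nonzero Error

Take $\dot x=-\theta+u$ and $V_\theta=x^2-x^3\tanh\theta+x^4\ge\tfrac34x^2$. Then

$$\partial_xV_\theta=x\,(2-3x\tanh\theta+4x^2),\qquad\partial_\theta V_\theta=-x^3\operatorname{sech}^2\theta,$$

and the factor in parentheses exceeds $1$. With $\kappa=c\Gamma\eta$, set

$$u_\theta=\theta+\kappa\,\frac{\partial_\theta V_\theta}{V_\theta+\eta},\qquad
Q_\theta=-\kappa\,\frac{\partial_xV_\theta\,\partial_\theta V_\theta}{V_\theta+\eta}.$$

The function $Q_\theta$ is smooth, positive for $x\ne0$, and asymptotic to $4\kappa x^2\operatorname{sech}^2\theta$ as $|x|\to\infty$. Condition (2) holds with equality, so $V_\theta$ is a uclf.

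**Proposition 1.** *For this system under (4), every maximal solution with $(x(0),\tilde\theta(0))\ne(0,0)$ has $\rho\to-\infty$ in finite time. For fixed $\rho(0)$, the error $(x,\tilde\theta)$ of every such solution exceeds a fixed positive size, however small it is initially.*

*Proof.* Here $\dot V_c=-wQ$, and (4) gives $\dot w=-w^2Q/(c\eta)\le0$. Thus $H=V_c-\eta w=wV+\tilde\theta^2/(2\Gamma)$ satisfies

$$\dot H=-\eta\,(1-c/w)\,\dot w\ge0.\tag{11}$$

Suppose $T=\infty$. By Theorem 1, $x\to0$ with $\hat\theta$ and $w$ bounded, so $\dot{\hat\theta}\to0$ and $\dot x-\tilde\theta\to0$. Then $x(t+1)-x(t)=\tilde\theta(t)+o(1)$, which forces $\tilde\theta\to0$. Hence $H\to0$, contradicting $H\ge H(0)>0$.

So $T<\infty$. Since $w$ is nonincreasing, Remark 2 gives $\rho\to-\infty$ and $w\to c$. Integrating (11),

$$\lim_{t\to T}H\ \ge\ \eta\int_c^{w(0)}(1-c/s)\,ds>0.$$

This bound does not depend on the initial error. Since $H\le w(0)V+\tilde\theta^2/(2\Gamma)$, the second claim follows. ∎

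### B. Example 2: Linear System

The feedback in Example 1 is weak near the origin and depends on $\kappa$. Neither feature is needed for escape. Take

$$\dot x=-\theta x+u,\qquad u_\theta=(\theta-1)x,\qquad V_\theta=e^{-\theta}x^2,\qquad Q_\theta=2V_\theta.$$

Under (4),

$$\dot x=(\tilde\theta-1)x,\qquad\dot{\hat\theta}=-2\Gamma wV,\qquad\frac{\dot w}{w}=\frac{V}{V+\eta}\,\dot{\hat\theta}.$$

Let $\ell=2\log(w(0)/c)$, and start with $V\ge\eta$ and $\tilde\theta>1+\ell$. While $\tilde\theta>1$, $|x|$ increases and $\hat\theta$ decreases, so $V\ge\eta$ and $\dot w/w\le\dot{\hat\theta}/2$. Because $w>c$, the estimate falls by less than $\ell$, and so $\tilde\theta>1$ persists on all of $[0,T)$. But $\dot{\hat\theta}\le-2c\Gamma\eta$, and therefore

$$T\le\frac{\ell}{2c\Gamma\eta}.$$

For the tuning in the first simulation of [1], namely $\upsilon=0.9e^{\rho/5}+0.1$, $\Gamma=0.1$, and $\eta=100$, the choice $\rho(0)=0$ gives $T\le\log10$.

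## V. Concluding Remarks

Boundedness under the law (4), and convergence of its forward-complete solutions, both come from inequality (5). Forward completeness can fail because the equation for $w=\upsilon(\rho)$ does not involve $\upsilon$. A positive lower bound on $\upsilon$ therefore does nothing to stop $w$ from reaching that bound, at which point $\rho$ ceases to exist. The estimator (8) avoids this failure, but it is indirect and relies on exact data and filter initialization. Its robustness is not studied here, nor is the contraction metric variant [1, Thm. 2].

## VI. Appendix

### A. Uniformity for Time-Invariant Data

Let $f,\Delta,B,V_\theta,Q_\theta$, and $x_d$ be independent of $t$. Conditions (U2) and (U3) follow from continuity and compactness.

For (U1), inequality (2) shows that $x_d$ is the only critical point of $V_\theta$. The minimum $m_R(\theta)$ of $V_\theta$ over $|\tilde x|\ge R$ exists by radial unboundedness, and it must therefore be attained on $|\tilde x|=R$. So $m_R$ is continuous in $\theta$. It is also nondecreasing in $R$ and tends to infinity for each $\theta$. For any $M$, the open sets $\{\theta:m_R(\theta)>M\}$ thus increase with $R$ and cover $\mathbb R^p$. Each compact set lies in one of them, which is (U1).

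## References

[1] B. T. Lopez and J.-J. E. Slotine, "Universal adaptive control of nonlinear systems," *IEEE Control Systems Letters*, vol. 6, pp. 1826–1830, 2022. arXiv:2012.15815.

[2] J.-B. Pomet and L. Praly, "Adaptive nonlinear regulation: Estimation from the Lyapunov equation," *IEEE Transactions on Automatic Control*, vol. 37, no. 6, pp. 729–740, 1992.

[3] M. Krstić and P. V. Kokotović, "Control Lyapunov functions for adaptive nonlinear stabilization," *Systems & Control Letters*, vol. 26, no. 1, pp. 17–23, 1995.

[4] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters," arXiv:1811.10833, 2018.

[5] B. T. Lopez and J.-J. Slotine, "Dynamic adaptation gains for nonlinear systems with unmatched uncertainties," arXiv:2311.05082, 2023.

[6] I. Karafyllis and A. Chaillet, "Lyapunov conditions for uniform asymptotic output stability and a relaxation of Barbălat's lemma," arXiv:2012.07607, 2020.

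[7] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Transactions on Automatic Control*, vol. 22, no. 1, pp. 2–8, 1977.

[8] "Composite learning adaptive control under non-persistent partial excitation," arXiv:2408.01731, 2024.

[9] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Analysis: Theory, Methods & Applications*, vol. 7, no. 11, pp. 1163–1173, 1983.
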